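# Quality and Price Optimization under Multinomial Logit Choices with Price-Quality Interaction: A Sharp Threshold on Cost Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem Definition** A firm chooses the quality and price of $n$ new products that join an existing line. Demand follows a multinomial logit (MNL) model in which the price sensitivity $b-\beta x$ falls with quality $x\in[0,x^+]$. We ask how convex the unit cost $c$ must be for this problem to be well behaved.

**Academic/Practical Relevance** Li, Webster and Yu (2020) characterize the optimum under the sufficient condition $c''/c'>3\beta/(b-\beta x)$. We find the best possible constant and determine what is lost below it.

**Methodology** We combine a differential inequality for the first-order condition with explicit constructions of hard cost functions.

**Results** Suppose that costs are nonnegative, nondecreasing, convex and twice differentiable, and that the existing line does not lose money. Then 3 can be replaced by $\kappa^*=2+\beta/(\beta+b-\beta x^+)$, and no smaller constant guarantees a unique optimum. Suppose the condition holds with a constant $\kappa\in[0,3]$ and marginal costs obey a fixed, sufficiently large bound. For small $\varepsilon$, the worst-case number of cost evaluations needed for a $(1-\varepsilon)$-optimal line is then

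$$\Theta\Big(n\big[\log(1/\varepsilon)+(\kappa^*-\kappa)_+^{3/2}\,\varepsilon^{-1/2}\big]\Big),$$

uniformly in $n$ and $\kappa$, even for randomized algorithms. With linear capacity constraints on new-product sales, the problem reduces to a convex minimization if $\kappa\ge\kappa^*$, and is NP-hard to solve to high accuracy if $\kappa<\kappa^*$.

**Managerial Implications** One number, computed from the demand coefficients and the quality range, tells a firm how much cost curvature makes first-order analysis reliable.

**Keywords:** *Pricing, Product Line Design, Multinomial Logit, Query Complexity*

## 1 Introduction

A firm that extends its product line must decide how good each new product should be and how much to charge for it. A laptop maker, for instance, picks a battery capacity and a price for each new model while its older models stay on sale. The two decisions are linked through cost. They are also linked through demand, because buyers of better products tend to react less to price.

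Li, Webster and Yu (2020), henceforth LWY, model the second link with a price-quality interaction in the MNL model. Their main result (Theorems 5 and 6) says that a single fixed-point equation determines the optimal qualities and prices, provided that every cost function satisfies

$$\frac{c''(x)}{c'(x)}>\frac{3\beta}{b-\beta x}.\tag{1}$$

When (1) fails, they propose to search for all stationary qualities, with no bound on the effort. It is thus unclear whether (1) marks a real change in the problem.

We show that there is a real change, and that it occurs at the constant $\kappa^*=2+\beta/(\beta+b-\beta x^+)$. This constant is always below 3, and it is close to 2 when the interaction is weak. Under the conditions on costs and existing profit in Assumption 1 below, we make three contributions.

First, we give an exact criterion for the first-order conditions to have a single solution in every market, and we derive the best possible curvature bound of the type (1) (Theorem 1). Second, for bounded marginal costs, we give an algorithm that works on both sides of the threshold (Theorem 2). When the bound on marginal cost exceeds an explicit value and the error tolerance is small, no algorithm uses fewer cost evaluations by more than a constant factor (Theorem 3). Third, we extend the solution to capacity constraints at and above the threshold, and show that a single constraint makes high-accuracy optimization NP-hard below it (Theorem 4).

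Section 2 discusses related work, Section 3 states the results, and Section 4 concludes. Proofs are in the appendix.

## 2 Literature Review

MNL profit is not concave in prices (Hanson and Martin 1996), but it is concave in market shares (Dong et al. 2009; Li and Huh 2011). Optimal prices have a common adjusted markup, which solves a scalar equation (Wang 2012; Gallego and Wang 2014). That equation is an instance of the parametric method of Dinkelbach (1967). Recent work treats pricing under logit mixtures with product characteristics held fixed (Pham and Mai 2026; Zhu et al. 2026).

Fewer papers let the firm choose characteristics on a continuum. Wang et al. (2022) optimize price, quality and service, and they separate the problem by product at a trial profit level. Shao and Kleywegt (2020) obtain conic programs with several attributes and resource constraints when utilities and margins are affine in the attributes. In the MNL formulations of these two papers, quality does not change price sensitivity. LWY is the closest work. We use their model, and our Lemma 1 restates the reduction behind their Algorithm 3.

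Our proofs draw on several known ideas. The regularity condition is analogous to that of Myerson (1981). Logarithmic dependence on accuracy is known for separable concave allocation (Hochbaum 1994), although our objective is not concave. Hiding a bump or a nested sequence of intervals is a classical route to query lower bounds (Nemirovski and Yudin 1983), and Ou and Wang (2026) use a randomized nested construction. Sums of nonconcave univariate functions are known to be hard to maximize under linear constraints (Udell and Boyd 2014). The work here lies in fitting such constructions inside convex costs arbitrarily close to the threshold, and in matching the resulting bound.

## 3 Model

Let $I$ be the set of $n$ new products and $J$ the set of existing ones. Product $i\in I$ has quality $x_i\in[0,x_i^+]$, price $p_i\in\mathbb R$, unit cost $c_i(x_i)$ and mean utility

$$u_i=a_i+x_i-s_i(x_i)p_i,\qquad s_i(x)=b_i-\beta_ix.$$

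Here $\beta_i>0$, $x_i^+>0$ and $\underline s_i:=s_i(x_i^+)>0$. The case without interaction is settled by Theorem 4 of LWY.

Existing products have fixed utilities $\bar u_j$ and margins $\bar m_j$. Write $E=1+\sum_{j\in J}e^{\bar u_j}$, and let $\bar\pi=\sum_{j\in J}\bar m_je^{\bar u_j}/E$ be the profit of the existing line alone. New product $i$ sells with probability $q_i=e^{u_i}/(E+\sum_{k\in I}e^{u_k})$. The firm maximizes

$$\pi(\boldsymbol x,\boldsymbol p)=\frac{E\bar\pi+\sum_{i\in I}(p_i-c_i(x_i))e^{u_i}}{E+\sum_{i\in I}e^{u_i}}.$$

**Assumption 1.** *Each $c_i$ is nonnegative, nondecreasing, convex and twice differentiable, and $\bar\pi\ge0$.*

We impose Assumption 1 throughout. The conditions on costs are those of LWY, whose Lemma 2 also relies implicitly on a lower bound on profit. A *market* is a choice of the intercepts $a_i$ and of an existing line, possibly empty, with $\bar\pi\ge0$. We drop the index $i$ when discussing one product, and write $y_+=\max\{y,0\}$.

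### 3.1 Separation by Product

For a trial profit $\theta$, define

$$\varphi_i(x,\theta)=a_i-1+x-s_i(x)\big(c_i(x)+\theta\big)-\log s_i(x).$$

**Lemma 1.** *Restrict each $x_i$ to a nonempty compact set $X_i\subseteq[0,x_i^+]$. The optimal profit is the unique root of*

$$\theta=\bar\pi+\frac1E\sum_{i\in I}\exp\Big(\max_{x\in X_i}\varphi_i(x,\theta)\Big),\tag{2}$$

*and it is positive. A solution is optimal if and only if, at this root, each $x_i$ maximizes $\varphi_i(\cdot,\theta)$ on $X_i$ and*

$$p_i=c_i(x_i)+\frac1{s_i(x_i)}+\theta.\tag{3}$$

We write $\theta^*$ for the optimal profit when $X_i=[0,x_i^+]$ for all $i$.

### 3.2 Uniqueness of Quality and Prices

Differentiation gives

$$\frac{\partial\varphi}{\partial x}=\beta\big(\theta-H(x)\big),\qquad H(x):=\frac{s(x)c'(x)-1}{\beta}-c(x)-\frac1{s(x)}.\tag{4}$$

Thus $H(x)$ is the profit level at which quality $x$ is stationary. Call a product *regular* if $H(x)>0$ and $y>x$ imply $H(y)>H(x)$.

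For a regular product and $\theta>0$, let $x(\theta)=0$ if $H(0)>\theta$, and let $x(\theta)=x^+$ if $H(x^+)<\theta$. Otherwise let $x(\theta)$ be the unique solution of $H(x)=\theta$.

Given a constant or a function $\kappa\ge0$, we say that $c$ has *curvature at least $\kappa$* if

$$s(x)c''(x)\ge\kappa(x)\,\beta\,c'(x)\quad\text{for all }x\in[0,x^+].$$

Condition (1) implies curvature at least 3. Define

$$\hat\kappa(x)=2+\frac{\beta}{\beta+s(x)},\qquad \kappa^*=\max_x\hat\kappa(x)=2+\frac{\beta}{\beta+\underline s}.$$

**Theorem 1.**

*(i) If all new products are regular, then in every market the problem has exactly one Karush–Kuhn–Tucker (KKT) point. It is the global optimum, with qualities $x_i(\theta^*)$ and prices (3). Conversely, if a product is not regular, there is a market in which it is the only product and the problem has at least two KKT points.*

*(ii) A product whose cost has curvature at least $\hat\kappa(\cdot)$ is regular.*

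*(iii) Fix any $b,\beta,x^+$. Let $\kappa(\cdot)\ge0$ be continuous, with $\kappa(x_0)<\hat\kappa(x_0)$ at some point $x_0$. Then there are a cost with curvature at least $\kappa(\cdot)$ and a one-product market in which a nondegenerate interval of qualities is optimal.*

Parts (i) and (ii) give the characterization of LWY under a weaker hypothesis. Part (iii) shows that the curvature bound cannot be lowered near any point. In particular, a constant $\kappa$ guarantees a unique optimum if and only if $\kappa\ge\kappa^*$.

#### Examples

The joint optimization examples of LWY have $x^+=4$. For $(b,\beta)=(3,0.45)$, $(3.5,0.40)$ and $(4,0.35)$, the thresholds $\kappa^*$ are about 2.27, 2.17 and 2.12.

Next take $b=1$, $\beta=0.2$ and $c(x)=x^2$. Condition (1) requires $x^+<1.25$, whereas Theorem 1(ii) applies for all $x^+\le1.55$. Since $H'(x)=10-6x-0.2/(1-0.2x)^2$, Theorem 1(i) applies for all $x^+\le1.59$.

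### 3.3 The Number of Cost Evaluations

Costing a design may require an engineering study or a supplier's quote, so we measure effort in cost evaluations. A *query* selects a product $i$ and a quality $x$, and returns $c_i(x)$ and $c_i'(x)$. All other data are known. Other computation, including the solution of (2) for finite sets $X_i$, is exact and is not counted.

**Assumption 2.** *For known constants $L_i>0$ and $\kappa_i\in[0,3]$, the cost $c_i$ has curvature at least $\kappa_i$ and satisfies $c_i'\le L_i$.*

The value $\kappa_i=0$ admits every cost in Assumption 1 with marginal cost at most $L_i$. For each product, set

$$\delta=(\kappa^*-\kappa)_+,\qquad \nu=\frac{\beta^2}{b^2(\beta+\underline s)},\qquad \hat x=\Big(x^+-\frac{L\delta}{\nu}\Big)_+,\qquad \Gamma=\frac{bL}{\beta}+Lx^++\frac1{\underline s}.$$

The algorithm below keeps a bracket $[\theta^-,\theta^+]$ for $\theta^*$. The queried qualities divide each quality range into *cells*. A cell is refined only if $H$ is certain to cross $\theta^*$ upward inside it.

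**Algorithm 1.** *(Quality and Price Optimization)* Given $\varepsilon\in(0,1/2]$, let $\eta=\varepsilon/7$.

1. For each product, divide $[0,\hat x]$ into the fewest equal cells of length at most $\underline s/(4\beta)$. If $\delta>0$, divide $[\hat x,x^+]$ into the fewest equal cells of length at most $h=\min\{\underline s/(4\beta),\sqrt{\eta/(2\beta L\delta)}\}$. Query all endpoints.
2. Let $\theta^-$ be the optimal profit over the queried qualities. Let $\theta^+=\theta^-\exp(\max_i\beta_i\Gamma_ix_i^+)$.
3. While some product has a cell $[l,r]$ with $H(l)<\theta^-$ and $\beta(r-l)(H(r)-\theta^+)>\eta$, bisect that cell and query its midpoint.
4. Let $d=\theta^+-\theta^-$. Reset $\theta^-$ to the optimal profit over the queried qualities. Then set $\theta^+=e^{2\eta}(\theta^-+d/4)$.
5. If $\theta^+\le(1+\varepsilon)\theta^-$, return a solution attaining $\theta^-$. Otherwise go to Step 3.

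**Theorem 2.** *Under Assumption 2, Algorithm 1 returns a solution with profit at least $(1-\varepsilon)\theta^*$. It makes*

$$O\Big(\log(1/\varepsilon)+\delta_i^{3/2}\varepsilon^{-1/2}\Big)$$

*queries for product $i$, with a constant that depends only on $(b_i,\beta_i,x_i^+,L_i)$.*

This is a gain even under (1). There, a direct implementation of the nested bisection of LWY uses order $\log^2(1/\varepsilon)$ queries per product. The next result shows that both terms in Theorem 2 are needed.

**Theorem 3.** *Fix $b,\beta,x^+$ and $L>(\beta+\underline s)/\underline s^2$. There are constants $C_0,\varepsilon_0>0$, depending only on these four numbers, such that the following holds for all $n\ge1$, $\kappa\in[0,3]$ and $\varepsilon\in(0,\varepsilon_0]$.*

*Consider the instances with $n$ new products that share $(b,\beta,x^+,L,\kappa)$ and satisfy Assumption 2. Suppose a randomized algorithm earns at least $(1-\varepsilon)\theta^*$ with probability at least $2/3$ on each of them. Then its worst-case number of queries is at least*

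$$C_0\,n\Big[\log(1/\varepsilon)+(\kappa^*-\kappa)_+^{3/2}\varepsilon^{-1/2}\Big].$$

*This remains true if queries also return second derivatives.*

The restriction on $L$ is mild. For smaller $L$ we have $H(x^+)\le0$, so the top quality is locally optimal at every positive profit level.

### 3.4 Effect of Capacity Constraints

Suppose that the new products consume shared resources. Then $\boldsymbol q=(q_i)_{i\in I}$ must satisfy $A\boldsymbol q\le\boldsymbol Q$, where $A$ is a nonnegative matrix and $\boldsymbol Q$ is a positive vector. For $\boldsymbol\lambda\ge0$, let $\theta^*(\boldsymbol\lambda)$ be the unconstrained optimal profit with costs $c_i+(A^\top\boldsymbol\lambda)_i$.

**Theorem 4.**

*(i) Suppose that all new products are regular, as they are if each $c_i$ has curvature at least $\kappa_i^*$. Then $\Phi(\boldsymbol\lambda)=\boldsymbol\lambda^\top\boldsymbol Q+\theta^*(\boldsymbol\lambda)$ is convex and differentiable on $\boldsymbol\lambda\ge0$, and it has a minimizer $\boldsymbol\lambda^*$. The constrained problem has value $\Phi(\boldsymbol\lambda^*)$. Its unique optimum is the solution in Theorem 1(i) for the costs $c_i+(A^\top\boldsymbol\lambda^*)_i$.*

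*(ii) Fix any $b,\beta,x^+$ and $0\le\kappa<\kappa^*$. There is a fixed cost $c$ with curvature at least $\kappa$ for which the following task is NP-hard. All products have data $(b,\beta,x^+,c)$, the set $J$ is empty, and the only constraint is $\sum_iq_i\le Q$. Given rationals $e^{a_1},\dots,e^{a_n},Q,\varepsilon$ in binary, compute the optimal value within $\varepsilon$.*

Part (ii) rules out running time polynomial in the input size and $\log(1/\varepsilon)$, unless P = NP. It does not rule out time polynomial in $1/\varepsilon$.

## 4 Conclusion and Discussion

One constant, $\kappa^*$, governs three features of the LWY model. At and above it, the optimum is unique, bounded marginal costs allow a logarithmic number of queries per product, and capacity can be priced into unit costs. For every smaller constant, each of these conclusions fails for some convex cost.

The negative results concern the worst case. A particular cost below the threshold may still be regular, and the firm can check this directly from $H$. Our analysis also relies on the separation in Lemma 1, so the corresponding threshold for markets with several customer segments is left open.

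## A Appendix

### A.1 Proof of Lemma 1

*Proof.* For any $\theta$, put $t_i=s_i(x_i)(p_i-c_i(x_i)-\theta)$. Then $e^{u_i}=s_i(x_i)e^{1-t_i}e^{\varphi_i(x_i,\theta)}$, and hence

$$\Big(E+\sum_ie^{u_i}\Big)(\pi-\theta)=E(\bar\pi-\theta)+\sum_it_ie^{1-t_i}e^{\varphi_i(x_i,\theta)}.\tag{5}$$

The right side of (2) is continuous, decreasing and greater than $\bar\pi$. So (2) has a unique root, and the root is positive.

We have $te^{1-t}\le1$, with equality only at $t=1$. At the root, the right side of (5) is therefore at most zero. It is zero exactly when every $t_i=1$ and every $x_i$ maximizes $\varphi_i(\cdot,\theta)$ on $X_i$. □

### A.2 Proof of Theorem 1

We use two identities that follow from (4):

$$c'=\frac{\beta+s}{s^2}+\frac{\beta(H+c)}{s},\qquad H'=\frac s\beta c''-2c'-\frac\beta{s^2}.\tag{6}$$

*Proof of (i).* With $m_i=p_i-c_i(x_i)$,

$$\frac{\partial\pi}{\partial p_i}=q_i\big[1-s_i(m_i-\pi)\big],\qquad \frac{\partial\pi}{\partial x_i}=q_i\big[(1+\beta_ip_i)(m_i-\pi)-c_i'\big].$$

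At a KKT point with profit $\theta$, the first formula gives (3). Then (5) gives

$$\theta=\bar\pi+\frac1E\sum_ie^{\varphi_i(x_i,\theta)}>0,$$

and the second formula becomes $(q_i\beta_i/s_i)(\theta-H_i(x_i))$.

By regularity, $H_i(x)\ge\theta$ implies $H_i(y)>\theta$ for all $y>x$. Hence $x_i(\theta)$ is the only quality that satisfies the KKT condition, and it is the unique maximizer of $\varphi_i(\cdot,\theta)$. Thus $\theta$ solves (2), so $\theta=\theta^*$ and the KKT point is unique. An optimum exists by Lemma 1, so it is this point.

Conversely, suppose $x<y$, $H(x)>0$ and $H(y)\le H(x)$. Let $\theta=H(x)$, and let $z$ minimize $\varphi(\cdot,\theta)$ on $[x,y]$. The derivative of this function is zero at $x$ and nonnegative at $y$, so it vanishes at $z$.

Take $J=\emptyset$ and choose $a$ so that $e^{\varphi(z,\theta)}=\theta$. By (5), quality $z$ with price (3) has profit $\theta$, so it is a KKT point. If it is not optimal, an optimum is a second KKT point. If it is optimal, then $\theta^*=\theta$ and $z$ is a global maximizer of $\varphi(\cdot,\theta)$. In that case every quality in $[x,y]$ is optimal. □

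*Proof of (ii).* Wherever $H>0$, (6) gives $c'>(\beta+s)/s^2$, and therefore

$$H'\ge(\hat\kappa-2)c'-\frac\beta{s^2}>0.$$

Suppose $H(x)>0$ and $H(y)\le H(x)$ for some $y>x$. Then $H$ attains its maximum over $[x,y]$ at some $z<y$. There $H(z)>0$ and $H'(z)\le0$, a contradiction. □

Part (iii) and the later lower bounds share one construction. We first define a cost on a short interval and then extend it.

**Local construction.** Let $\theta\in(0,1]$, let $K=[x_1,x_2]\subset(0,x^+]$ have length $\theta$, and let $W\in C^2(K)$ be nonnegative. On $K$ set

$$c(x)=\frac{x-1-\log s(x)-\alpha+W(x)}{s(x)}-\theta,\tag{7}$$

where $\alpha=x_1-1-\log s(x_1)-2\theta s(x_1)$. Then

$$\varphi(x,\theta)=a+\alpha-W(x),\qquad H=\theta+W'/\beta.\tag{8}$$

Also

$$s\,(\theta+c)=2\theta s(x_1)+(x-x_1)+\log\big(s(x_1)/s\big)+W,$$

so $c\ge\theta>0$. If $W+|W'|=O(\theta)$, the same equation gives $c=O(\theta)$. Then (6) yields

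$$c'=\frac{\beta+s}{s^2}+O(\theta),\qquad \frac s\beta c''-\kappa c'=\frac{W''}\beta+\frac{\beta+s}{s^2}(\hat\kappa-\kappa)+O(\theta).\tag{9}$$

The constants depend only on $b,\beta,x^+$, an upper bound on $\kappa$, and the constant in the bound on $W+|W'|$.

**Lemma 2.** *Let $\kappa(\cdot)\ge0$ be continuous and let $\theta>0$. Suppose $c\in C^2(K)$ satisfies $c>0$, $c'>0$ and $sc''>\kappa\beta c'$, and that $H(x_1)<\theta<H(x_2)$. Then $c$ has a $C^2$ extension to $[0,x^+]$ that satisfies the same three inequalities, with $H<\theta$ on $[0,x_1]$ and $H>\theta$ on $[x_2,x^+]$. The extension depends on $c$ only through $c,c',c''$ at $x_1$ and $x_2$.*

*Proof.* We extend $\rho=c''/c'$ continuously with $\rho>\kappa\beta/s$ and solve $c''=\rho c'$. Then $c'$ is positive and increasing. Let $\omega>0$ be small.

On the left, choose the integral of $\rho$ over $[x_1-\omega,x_1]$ so large that $c'(x_1-\omega)\le\omega$. Then $c\ge c(x_1)-\omega c'(x_1)-\omega x^+>0$. On $[x_1-\omega,x_1]$ we have $0<c'\le c'(x_1)$, so $H\le H(x_1)+O(\omega)<\theta$. On $[0,x_1-\omega]$ we have $H\le(b\omega-1)/\beta<0$.

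If $x_2<x^+$, choose $\rho$ on the right to be bounded independently of $\omega$, with $\rho\ge3\beta/s$ on $[x_2+\omega,x^+]$. On $[x_2,x_2+\omega]$ we have $H=H(x_2)+O(\omega)>\theta$. Beyond that interval $H$ increases, by the proof of (ii). □

Let $K_0$ be the middle half of $K$, and let $W_0(x)=\operatorname{dist}(x,K_0)^3$. This function is convex and $C^2$. It satisfies $W_0+|W_0'|\le\theta$ on $K$ and $W_0'(x_1)<0<W_0'(x_2)$.

*Proof of (iii).* By continuity, $\hat\kappa-\kappa$ is bounded below by a positive constant on some interval inside $(0,x^+)$. Place $K$ in that interval and take $W=W_0$. For small $\theta$, (8) and (9) give the hypotheses of Lemma 2. For the extended cost, the maximizers of $\varphi(\cdot,\theta)$ are exactly the points of $K_0$. Take $J=\emptyset$ and $a=\log\theta-\alpha$. By Lemma 1, $\theta^*=\theta$ and every quality in $K_0$ is optimal. □

### A.3 Proof of Theorem 2

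*Proof.* Define the *loss* of quality $x$ for product $i$ as $\max_y\varphi_i(y,\theta^*)-\varphi_i(x,\theta^*)$.

*Step 1: Small losses give high profit.* Let $\gamma,g\ge0$, and suppose that each product has a queried quality $x_i$ with loss at most $\gamma+\underline s_ig$. Put $\theta'=e^{-\gamma}\theta^*-g$. Since $\theta'\le\theta^*-g$,

$$\varphi_i(x_i,\theta')\ge\varphi_i(x_i,\theta^*)+\underline s_ig\ge\max_y\varphi_i(y,\theta^*)-\gamma.$$

For the queried sets, the right side of (2) at $\theta'$ is thus at least $\bar\pi+e^{-\gamma}(\theta^*-\bar\pi)\ge\theta'$. So the optimal profit over the queried qualities is at least $e^{-\gamma}\theta^*-g$.

*Step 2: $H$ is nearly monotone on each cell.* From (6) and $0\le c'\le L$,

$$H'\ge(\kappa^*-2)c'-\frac\beta{s^2}-L\delta.$$

Moreover $c'\ge(\beta+s)/s^2+\beta H/s$, and

$$(\kappa^*-2)\frac{\beta+s}{s^2}-\frac\beta{s^2}=\frac{\beta^2(x^+-x)}{s^2(\beta+\underline s)}\ge\nu(x^+-x).$$

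Since $0<\kappa^*-2<1$, we obtain

$$H'\ge\nu(x^+-x)-L\delta-(\beta/\underline s)(-H)_+.\tag{10}$$

Consider a cell of length $\ell$. Let $D=0$ if it lies in $[0,\hat x]$, and $D=L\delta$ otherwise. By construction, $\beta\ell\le\underline s/4$ and $2\beta D\ell^2\le\eta$.

Suppose $x$ is in the cell and $H(x)\ge0$. By (10), the function $f(y)=H(x)-H(y)$ satisfies $f'\le D+(\beta/\underline s)f_+$ on the cell. For $y\ge x$, Gronwall's inequality gives $f(y)\le D(\underline s/\beta)(e^{\beta\ell/\underline s}-1)\le2D\ell$. Thus

$$H(y)\ge H(x)-2D\ell\quad\text{for }x\le y\text{ in one cell with }H(x)\ge0.\tag{11}$$

*Step 3: The bracket is valid.* We always have $0<\theta^-\le\theta^*$.

By (4), any two values of $H$ differ by at most $\Gamma$. A maximizer $z$ of $\varphi(\cdot,\theta^*)$ is either a queried endpoint of $[0,x^+]$ or satisfies $H(z)=\theta^*$. In the latter case every quality has loss at most $\beta\Gamma x^+$. By Step 1, the initial $\theta^+$ is at least $\theta^*$.

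Now assume that the current bracket is valid and has width $d$, and that the refinement loop has ended. We claim that every product has a queried quality with loss at most $2\eta+\underline sd/4$. This is clear if a maximizer $z$ has been queried. Otherwise $z$ is interior to a cell $[l,r]$ of length $\ell$, and $H(z)=\theta^*$.

If $H(l)\ge\theta^-$, then by (11) the loss of $l$ is

$$\beta\int_l^z(\theta^*-H)\le\beta\ell(d+2D\ell)\le\underline sd/4+\eta.$$

If $H(l)<\theta^-$, then $\beta\ell(H(r)-\theta^+)\le\eta$, because the cell was not bisected. By (11), $H(r)+2D\ell\ge H(z)=\theta^*>0$. Hence $H(y)\le H(r)+2D\ell$ for all $y\in[z,r]$. This follows from (11) when $H(y)\ge0$ and is immediate otherwise. So the loss of $r$ is

$$\beta\int_z^r(H-\theta^*)\le\beta\ell\big(H(r)+2D\ell-\theta^*\big)\le2\eta+\underline sd/4.$$

The claim follows. By Step 1 with $\gamma=2\eta$ and $g=d/4$, the updated bracket is valid.

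*Step 4: Number of queries.* The initial grid has $O(1+\delta^{3/2}\eta^{-1/2})$ points, because $x^+-\hat x\le L\delta/\nu$. Each later query bisects a cell. Since the bracket is valid, every bisected cell satisfies

$$H(l)<\theta^*,\qquad H(r)>\theta^*+\frac{\eta}{\beta(r-l)}.\tag{12}$$

This condition does not depend on the round, so we can count over the whole run at once.

Say that a cell has generation $j$ if it arises from an initial cell by $j$ bisections. Cells of one generation have disjoint interiors. By (12), a bisected cell has length greater than $\eta/(\beta\Gamma)$. Hence only $O(\log(1/\eta))$ generations occur.

On cells in $[0,\hat x]$, (10) gives $H'\ge0$ wherever $H\ge0$. So $H$ cannot return below $\theta^*$ after exceeding it, and each generation has at most one bisected cell there.

On $[\hat x,x^+]$, let $[l,r]$ and $[l',r']$ be consecutive bisected cells of generation $j$. Between $r$ and $l'$, the function $H$ falls from above $\theta^*+2^j\eta/(\beta h)$ to below $\theta^*$. While $H\ge\theta^*$, its slope is at least $-L\delta$. Hence $l'-r\ge2^j\eta/(\beta hL\delta)$. Generation $j$ therefore has at most

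$$1+2^{-j}\,\frac{\beta hL^2\delta^2}{\nu\eta}$$

bisected cells in this range. Summing over generations and using $h\le\sqrt{\eta/(2\beta L\delta)}$ gives $O(\log(1/\eta)+\delta^{3/2}\eta^{-1/2})$. In particular, every refinement loop ends.

*Step 5: Termination.* Let $d_k$ and $\theta_k^-$ be the width and lower end of the bracket after $k$ rounds. Since $\eta\le1/14$,

$$d_{k+1}=(e^{2\eta}-1)\theta_{k+1}^-+e^{2\eta}d_k/4\le3\eta\theta_{k+1}^-+d_k/2.$$

The sequence $\theta_k^-$ is nondecreasing, so $d_k\le6\eta\theta_k^-+2^{-k}d_0$. The algorithm thus stops by the time $2^{-k}d_0\le\eta\theta_0^-$. Its output has profit at least $\theta^*/(1+\varepsilon)\ge(1-\varepsilon)\theta^*$. □

### A.4 Proof of Theorem 3

All constants in this section depend only on $(b,\beta,x^+,L)$. Let $\gamma=5(2+b)\varepsilon$, and take $\varepsilon_0$ small enough that $\gamma\le1$. For a given $\theta$, call a quality $x$ *good* if $\varphi(x,\theta)>\max_y\varphi(y,\theta)-\gamma$.

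**Lemma 3.** *Let $\theta\in(0,1]$ and $T>0$. Suppose that a finitely supported distribution over costs satisfying Assumptions 1 and 2 has the following properties.*

*(a) For fixed $a$, the value $\max_x\varphi(x,\theta)$ is the same for all costs in the support.*

*(b) Every deterministic procedure with at most $T$ queries has probability at most $1/20$ of querying a good quality.*

*Then an algorithm as in Theorem 3 needs more than $n(T/4-1)$ queries.*

*Proof.* Draw the $n$ costs independently and take $J=\emptyset$. Choose a common intercept with $\max_x\varphi_i(x,\theta)=\log(\theta/n)$, so that $\theta^*=\theta$.

Suppose that the output has profit at least $(1-\varepsilon)\theta$. Let $\theta'\in[(1-\varepsilon)\theta,\theta]$ be the best profit attainable with its qualities. By Lemma 1,

$$\theta'=\sum_ie^{\varphi_i(x_i,\theta')}\le e^{b\varepsilon}\sum_ie^{\varphi_i(x_i,\theta)}.$$

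If at most half of these qualities were good, we would have

$$e^{-2\varepsilon}\le1-\varepsilon\le e^{b\varepsilon}\,\frac{1+e^{-\gamma}}2\le e^{b\varepsilon-\gamma/4},$$

which contradicts the choice of $\gamma$. So success requires more than $n/2$ good qualities.

Count the output as $n$ further queries, and suppose that the total never exceeds $nT/4$. At most $n/4$ products then receive more than $T$ queries. Success therefore requires that more than $n/4$ products have a good query among their first $T$.

For a given product, condition on the other costs and on the algorithm's random choices. By (b), that product has such a query with probability at most $1/20$. By Markov's inequality, the success probability is at most $1/5$, a contradiction. □

*Proof of Theorem 3.* We apply Lemma 3 to two distributions. Both use (7) on $K=[x^+-\theta,x^+]$.

*The logarithmic term.* Let $\zeta$ be a smooth function that equals 1 on $[-1/2,1/2]$ and has compact support in $(-1,1)$. Fix $\tau\in(0,1/4]$ with $2\tau|(z\zeta(z))''|\le1$ for all $z$. Draw independent uniform signs $\sigma_1,\dots,\sigma_M$, and define

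$$R_k=(\tau/2)^k,\qquad z_0=0,\qquad z_{k+1}=z_k+\sigma_{k+1}\tau R_k,\qquad U_k=(z_k-R_k,\,z_k+R_k).$$

The two candidates for $U_{k+1}$ are disjoint and lie in the middle half of $U_k$. On $[-1,1]$, let $V_0(z)=z^2$ and

$$V_{k+1}(z)=V_k(z)-2\sigma_{k+1}\tau R_k(z-z_k)\,\zeta\Big(\frac{z-z_k}{R_k}\Big).$$

Put $\mu_k=\tau^2\sum_{j<k}R_j^2<1$. By induction, $V_k=(z-z_k)^2-\mu_k$ on $U_k$, and $1\le V_k''\le3$ everywhere.

The function $V=V_M+\mu_M$ is therefore convex with minimum zero, and $V\ge R_M^2$ outside $U_M$. Near $\pm1$ it equals $z^2+\mu_M$, whatever the signs. Hence $V\le2$ and $|V'|\le2$.

Map $K$ onto $[-1,1]$ by the increasing affine map $z(x)$, and set

$$W(x)=(\beta/\underline s)\,\theta^2\,V(z(x)).$$

Then $W+|W'|=O(\theta)$ and $W''/\beta\ge4/\underline s$. Also $(\beta+s)(\hat\kappa-3)/s^2=-1/s$. Fix $\theta$ as a small enough constant. Then (9) and the hypothesis on $L$ give $sc''>3\beta c'$ and $0<c'\le L$ on $K$.

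Lemma 2 with $\kappa=3$ supplies an extension that is the same for all signs. By convexity, $c'\le L$ everywhere. These costs satisfy Assumptions 1 and 2 for every $\kappa\le3$, and (a) holds by (8).

Let $M$ be the largest integer with $(\beta/\underline s)\theta^2R_M^2\ge\gamma$. For small $\varepsilon_0$ we have $M=\Omega(\log(1/\varepsilon))$. Every good quality maps into $U_M$.

To check (b), strengthen the answers to queries. A query that maps to $z$ reveals $\sigma_{k+1}$ for every $k<M$ with $z\in U_k$. These signs determine the cost near the queried point. Whether $\sigma_{k+1}$ is revealed depends only on the query and on earlier signs, so the unrevealed signs stay independent and uniform.

After one new sign is revealed, the same query reveals the next with conditional probability at most $1/2$. Each query thus reveals at most two new signs in expectation. After a good query, all $M$ signs are known. By Markov's inequality, $T$ queries include a good one with probability at most $2T/M$. So (b) holds with $T=M/40$.

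*The polynomial term.* Let $\delta=\kappa^*-\kappa>0$. Since $0<\hat\kappa'\le1$, we have $\hat\kappa-\kappa\ge\delta-\theta$ on $K$. Also $(\beta+s)/s^2\ge1/b$.

By (8), (9) and Lemma 2, there is thus a constant $C_1>0$ with the following property. For every $\theta\in(0,C_1\delta]$, each $W\in C^2(K)$ with

$$W\ge0,\qquad W+|W'|\le3\theta,\qquad W''\ge-\theta,\qquad W'(x_1)<0<W'(x_2)\tag{13}$$

yields a cost satisfying Assumptions 1 and 2, with $c>0$, $c'>0$ and $sc''>\kappa\beta c'$. We take $C_1<\min\{1,x^+\}/3$ and $\theta=C_1\delta$.

Fix a smooth function $B$ with compact support in $(0,1)$ and $0\le B\le1$, such that $B=1$ exactly at $1/2$ and $B''(1/2)<0$. Let $B_0=\max\{1,\|B'\|_\infty,\|B''\|_\infty\}$ and

$$m=\Big\lfloor\sqrt{\theta^3/(4B_0\gamma)}\Big\rfloor.$$

If $m\ge1$, divide $K_0$ into $m$ intervals of length $\ell=\theta/(2m)$, with left endpoints $y_1,\dots,y_m$. Draw $k$ uniformly and set

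$$W(x)=W_0(x)+\gamma-\gamma B\big((x-y_k)/\ell\big).$$

Because $\ell\le1$ and $\gamma B_0/\ell^2\le\theta$, condition (13) holds. The extension does not depend on $k$, and $\min W=0$, so (a) holds.

All good qualities lie in the interior of interval $k$. Until that interior is queried, the answers are those generated by $W_0+\gamma$. Hence (b) holds with $T=m/20$.

*Conclusion.* By Lemma 3, the algorithm needs at least $n(\max\{M/160,\,m/80\}-1)$ queries, where we set $m=0$ if $\kappa\ge\kappa^*$. We have

$$M=\Omega(\log(1/\varepsilon)),\qquad m+1=\Omega\big((\kappa^*-\kappa)_+^{3/2}\varepsilon^{-1/2}\big).$$

For small $\varepsilon_0$, the term $M$ absorbs the additive constants. □

### A.5 Proof of Theorem 4

*Proof of (i).* Adding a nonnegative constant to a cost lowers $H$ by that constant, so it preserves regularity. By Theorem 1, the function $\pi-\boldsymbol\lambda^\top A\boldsymbol q$ has a unique maximizer for each $\boldsymbol\lambda\ge0$.

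Its value $\theta^*(\boldsymbol\lambda)$ is a maximum of affine functions with bounded slopes, so it is convex and Lipschitz. Each optimal quality is the unique maximizer, over a compact interval, of a function that is jointly continuous in quality and $\boldsymbol\lambda$. The optimal qualities are therefore continuous in $\boldsymbol\lambda$, and so are the prices and the shares $\boldsymbol q(\boldsymbol\lambda)$.

For $\boldsymbol\lambda,\boldsymbol\lambda'\ge0$, optimality gives

$$(\boldsymbol\lambda'-\boldsymbol\lambda)^\top\big(\boldsymbol Q-A\boldsymbol q(\boldsymbol\lambda)\big)\le\Phi(\boldsymbol\lambda')-\Phi(\boldsymbol\lambda)\le(\boldsymbol\lambda'-\boldsymbol\lambda)^\top\big(\boldsymbol Q-A\boldsymbol q(\boldsymbol\lambda')\big).$$

Hence $\Phi$ is differentiable relative to the orthant, with gradient $\boldsymbol Q-A\boldsymbol q(\boldsymbol\lambda)$. Since $\Phi(\boldsymbol\lambda)\ge\boldsymbol\lambda^\top\boldsymbol Q$, a minimizer $\boldsymbol\lambda^*$ exists. Its first-order conditions are

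$$A\boldsymbol q(\boldsymbol\lambda^*)\le\boldsymbol Q,\qquad \boldsymbol\lambda^{*\top}\big(\boldsymbol Q-A\boldsymbol q(\boldsymbol\lambda^*)\big)=0.$$

The maximizer at $\boldsymbol\lambda^*$ is thus feasible and earns $\Phi(\boldsymbol\lambda^*)$. Every feasible solution satisfies

$$\pi\le\pi+\boldsymbol\lambda^{*\top}(\boldsymbol Q-A\boldsymbol q)\le\Phi(\boldsymbol\lambda^*),$$

and the last inequality is strict except at that maximizer. □

*Proof of (ii).* We first build the cost. Use the second construction of Section A.4, with any admissible $L$ and a rational $\theta\in(0,C_1\delta]$. Take $m=2$ and $\gamma=\theta^3/(16B_0)$, and place a bump in both intervals. Condition (13) holds. The function $W$ has exactly two zeros $z_1<z_2$, and $W''>0$ at both.

Translate $K$ and $W$ slightly to the left so that $\bar s=(s(z_1)+s(z_2))/2$ is rational. Change $\alpha$ slightly in (7) so that $e^\alpha$ is rational. Identity (8) still holds, and the hypotheses of Lemma 2 persist because they are strict.

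Extend the cost by Lemma 2, and define $W=a+\alpha-\varphi(\cdot,\theta)$ on all of $[0,x^+]$. Then $W(x)\ge C_2\operatorname{dist}(x,\{z_1,z_2\})^2$ for some $C_2>0$. The constants below depend only on this fixed construction.

We reduce from Partition, which is NP-complete (Karp 1972). An instance consists of positive integers $w_1,\dots,w_n$ with sum $S$, and asks whether they split into two groups of equal sum. Set

$$G=\theta/2,\qquad e^{a_i+\alpha}=Gw_i/S,\qquad \bar Y=G\bar s,\qquad Q=\bar Y/(1+\bar Y).$$

The inputs $e^{a_i}$ and $Q$ are rational and have polynomial size.

Define $t_i$ as in Section A.1, and put

$$g_i=1-t_ie^{1-t_i-W(x_i)}\ge0,\qquad \Lambda=\sum_i\frac{w_i}Sg_i,\qquad Y=\sum_ie^{u_i}=G\sum_i\frac{w_i}Ss(x_i)e^{1-t_i-W(x_i)}.$$

The capacity constraint says $Y\le\bar Y$. By (5), $\pi=\theta-G(1+\Lambda)/(1+Y)$. With $\pi_0=\theta-G/(1+\bar Y)$, every feasible solution therefore satisfies

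$$\pi_0-\pi\ge\frac{G}{(1+\bar Y)^2}\big(\Lambda+\bar Y-Y\big)\ge0.\tag{14}$$

If a partition exists, give quality $z_1$ to one group and $z_2$ to the other, and set every $t_i=1$. Then $\Lambda=0$ and $Y=\bar Y$, so the optimal value is $\pi_0$.

Conversely, suppose that a feasible solution has $\pi\ge\pi_0-\xi/S^3$, where $\xi>0$ is a small rational constant. By (14), both $\Lambda$ and $\bar Y-Y$ are $O(\xi/S^3)$. Since $w_i\ge1$, each $g_i$ is $O(\xi/S^2)$.

For small $\xi$, both $t_ie^{1-t_i}$ and $e^{-W(x_i)}$ lie in $[1-g_i,1]$. It follows that $W(x_i)=O(\xi/S^2)$, and that $|t_i-1|$ and $\operatorname{dist}(x_i,\{z_1,z_2\})$ are $O(\sqrt\xi/S)$. Group the products by the nearer zero, and let $S_1,S_2$ be the group sums. Then

$$\frac YG=\frac{S_1s(z_1)+S_2s(z_2)}S+O\big(\sqrt\xi/S\big).$$

Comparing this with $\bar Y/G=\bar s$ gives

$$|S_1-S_2|\,\big(s(z_1)-s(z_2)\big)=O\big(\sqrt\xi\big).$$

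For small enough $\xi$, the integers $S_1$ and $S_2$ are therefore equal.

So the optimal value is $\pi_0$ if a partition exists, and at most $\pi_0-\xi/S^3$ otherwise. Computing it within $\varepsilon=\xi/(3S^3)$ decides Partition. □
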